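# Occupancy MDPs as Matrix Products: A Short Proof of Sufficiency and Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dibangoye, Amato, Buffet and Charpillet showed that a finite-horizon decentralized partially observable Markov decision process (Dec-POMDP) is equivalent to a deterministic MDP over occupancy states, whose value function is piecewise linear and convex. Existing treatments establish the equivalence and the convexity by separate arguments, or import them from POMDP theory. We obtain both from one identity. When the expected reward collected so far is appended to the occupancy state, each decision rule becomes a single matrix, and Bellman's equation becomes a maximum over matrix products. Evaluating this maximum at one vector gives the equivalence, and evaluating it at another gives the convexity. The proof uses no lemma and no outside theorem. The same products yield a tight regret bound for planning with approximate occupancy states.

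## 1 Introduction

Dec-POMDPs model teams of agents that share a reward but act on private observations. Solving them is NEXP-hard [Bernstein *et al.*, 2002], so exact planners depend on structural results. A central one is due to Dibangoye *et al.* [2013]. It concerns the *occupancy state*, the joint distribution of the hidden state and the agents' histories. This distribution is all that an offline planner needs to retain, and the optimal value is a piecewise linear and convex (PWLC) function of it.

The result is usually assembled in stages. One shows that occupancy states predict their successors and the rewards, then that the resulting MDP is equivalent to the Dec-POMDP, and finally that its value function is PWLC.

We merge these stages by adding one coordinate to the occupancy state. The proof then has two steps: averaging over a single transition, and substituting Bellman's equation into itself. It covers any number of agents and any finite horizon. It gives the PWLC property on the whole probability simplex, including distributions that no policy reaches.

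Section 2 recalls the model and the earlier proofs. Section 3 states and proves the theorem, and Section 4 treats approximate occupancy states. Section 5 compares our argument with its predecessors.

## 2 Background and related work

We fix the model and then describe the known routes to the theorem.

### 2.1 Dec-POMDPs

An $n$-agent Dec-POMDP has finite nonempty sets of states $S$, joint actions $A=\prod_i A_i$ and joint observations $Z=\prod_i Z_i$, an initial distribution $b^0$ on $S$, and a horizon $T$. Joint action $a$ in state $s$ earns $R^a[s]$. Whatever happened earlier, it leads to state $s'$ and joint observation $z$ with probability $p(s',z\mid s,a)$.

At step $t$, agent $i$ knows only its history $\theta_i\in(A_i\times Z_i)^t$. The joint histories $\theta=(\theta_1,\dots,\theta_n)$ form the set $\Theta^t$. A *separable decision rule* for step $t$ is a map $\delta\colon\Theta^t\to A$ of the form $\delta(\theta)=(\delta_1(\theta_1),\dots,\delta_n(\theta_n))$. These rules form a finite set $\mathcal A^t$.

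A *policy* is a sequence $\pi=\pi^{0:T-1}$ with $\pi^t\in\mathcal A^t$. Its value $J(\pi)$ is its expected total reward, and it is *optimal* if it maximizes $J$.

### 2.2 Proofs of sufficiency and convexity

Dibangoye *et al.* [2013] sketch three arguments. They expand the occupancy state to get its update rule, expand Bellman's equation to get the equivalence, and use induction to show that backups preserve the PWLC property. The journal version supplies details [Dibangoye *et al.*, 2016]. Oliehoek [2013] proved sufficiency independently.

A second route reduces the problem to a non-observable MDP [Oliehoek and Amato, 2014], or more generally to a coordinator's POMDP [Nayyar *et al.*, 2013]. Sufficiency and convexity are then inherited from POMDP theory [Smallwood and Sondik, 1973].

A third route begins with the values of fixed policies. Cunha *et al.* [2023] offer a simplified PWLC proof within a general study of partially observable stochastic games. They define these values as conditional expectations, prove their recursion by induction, and go on to analyze best responses. More recently, Peralez *et al.* [2025] treat a sequential-move variant, reaching sufficiency through an intermediate MDP over policy prefixes and three lemmas.

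The devices we use are classical. The closest in spirit is the standard form of Witsenhausen [1973], which treats sequential stochastic control as a deterministic linear problem over distributions with a terminal cost. Storing the running reward in an extra coordinate is the usual passage from Lagrange to Mayer form in optimal control. Associating one linear function with each continuation policy is standard for POMDPs, and expanding Bellman's equation is already suggested by Dibangoye *et al.* [2013]. Our contribution is to arrange these so that one expansion proves the entire theorem.

## 3 Dec-POMDPs as matrix products

This section relies only on the definitions of Section 2.1.

### 3.1 Preliminary definitions

Let $x^t=(s^t,\theta^t)$ be the state and joint history at step $t$. Under rule $\delta$, the pair $x=(s,\theta)$ earns $R^\delta[x]=R^a[s]$, where $a=\delta(\theta)$. It moves to $x'=(s',\theta az)$ with probability $P^\delta[x,x']=p(s',z\mid s,a)$. All other entries of $P^\delta$ are zero. Thus $R^\delta$ is a column vector and $P^\delta$ is a stochastic matrix.

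Let $\triangle^t$ be the set of all distributions on $S\times\Theta^t$, written as row vectors. The *occupancy state* $\eta^t\in\triangle^t$ of a policy $\pi$ is the distribution of $x^t$ under $\pi$. It depends only on $\pi^{0:t-1}$, and $\eta^0=b^0$.

In the *occupancy MDP*, choosing $\delta\in\mathcal A^t$ at $\eta\in\triangle^t$ earns $\eta R^\delta$ and leads to $\eta P^\delta$. Its value functions are defined by $v^T=0$ and

$$v^t(\eta)=\max_{\delta\in\mathcal A^t}\big\{\eta R^\delta+v^{t+1}(\eta P^\delta)\big\}.\tag{1}$$

### 3.2 Formulation and proof

Parts (a), (b) and (c) below contain, respectively, Theorem 1, Corollary 1 and Theorem 2 of Dibangoye *et al.* [2013].

**Theorem 1.** *Let $\pi$ be any policy, with occupancy states $\eta^0,\dots,\eta^T$, and let $0\le t<T$.*

*(a) (Markov property.) We have $\eta^{t+1}=\eta^tP^{\pi^t}$, and the expected reward at step $t$ is $\eta^tR^{\pi^t}$.*

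*(b) (Sufficiency and equivalence.) Among policies beginning with $\pi^{0:t-1}$, the largest expected reward over steps $t,\dots,T-1$ is $v^t(\eta^t)$. In particular, $v^0(b^0)=\max J$. Moreover, $\pi$ is optimal if and only if, at every step $l$, the rule $\pi^l$ attains the maximum defining $v^l(\eta^l)$.*

*(c) (PWLC property.) On all of $\triangle^t$, the function $v^t$ is a maximum of finitely many linear functions.*

*Proof.* Let $c^t$ be the expected reward that $\pi$ collects before step $t$. Put $y^t=(\eta^t,c^t)$ and

$$M^\delta=\begin{pmatrix}P^\delta&R^\delta\\0&1\end{pmatrix},\qquad\text{so that}\qquad(\eta,c)\,M^\delta=(\eta P^\delta,\;c+\eta R^\delta).$$

Given $x^t=x$, the next pair has distribution $P^{\pi^t}[x,\cdot]$ and the reward is $R^{\pi^t}[x]$. Averaging over $x$ gives (a), that is,

$$y^{t+1}=y^tM^{\pi^t}.\tag{2}$$

Put $V^t(\eta,c)=c+v^t(\eta)$. Adding $c$ to both sides of (1) gives $V^t(y)=\max_\delta V^{t+1}(yM^\delta)$. Also $V^T(y)=ye$, where the column vector $e$ selects the last coordinate. Repeated substitution yields

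$$V^t(y)=\max_{\sigma^t\in\mathcal A^t,\ \dots,\ \sigma^{T-1}\in\mathcal A^{T-1}}\ y\,M^{\sigma^t}\cdots M^{\sigma^{T-1}}e.\tag{3}$$

Taking $y=(\eta,0)$ in (3) gives (c).

Now take $y=y^t$. By (2), applied to the policy $(\pi^{0:t-1},\sigma^{t:T-1})$, the product in (3) is the value of that policy. Subtracting $c^t$ gives the first claim of (b). Finally, the recursion for $V$ and (2) give

$$\max J=V^0(y^0)\ge V^1(y^1)\ge\dots\ge V^T(y^T)=J(\pi),$$

with $V^l(y^l)=V^{l+1}(y^{l+1})$ exactly when $\pi^l$ attains the maximum in (1) at $\eta^l$. This is the last claim of (b). $\square$

Like the original, Theorem 1 is stated for deterministic policies. The product form also shows that randomized local rules gain nothing. Given such a rule, draw an action in advance for every agent and local history, independently. Its matrix $M^\delta$ is the average of the matrices of the deterministic rules so drawn. A product is linear in each factor, so the value of a randomized policy is an average of values of deterministic ones.

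## 4 Planning with approximate occupancy states

Dibangoye *et al.* [2013, Theorem 3] also bound the loss caused by replacing occupancy states with approximations. This secondary result follows from the same products.

### 4.1 The regret bound

Let $\pi$ be an optimal policy with occupancy states $\eta^t$, and let $\widehat\eta^t\in\triangle^t$ approximate them. Put

$$d_t=\sum_x\big(\eta^t[x]-\widehat\eta^t[x]\big)^+,\qquad D=\sum_{t=0}^{T-1}d_t,\qquad\|r\|=\max_{s,a}R^a[s]-\min_{s,a}R^a[s].$$

For a second policy $\widehat\pi$, define column vectors $\alpha^t$ and $\widehat\alpha^t$ by

$$\begin{pmatrix}\alpha^t\\1\end{pmatrix}=M^{\pi^t}M^{\widehat\pi^{t+1}}\cdots M^{\widehat\pi^{T-1}}e,\qquad\begin{pmatrix}\widehat\alpha^t\\1\end{pmatrix}=M^{\widehat\pi^t}M^{\widehat\pi^{t+1}}\cdots M^{\widehat\pi^{T-1}}e.$$

The original statement says informally that $\widehat\pi$ is optimized on the approximations. The property used in its proof is

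$$\widehat\eta^t\alpha^t\le\widehat\eta^t\widehat\alpha^t\qquad(0\le t<T).\tag{4}$$

This holds whenever each $\widehat\pi^t$ is a best rule at $\widehat\eta^t$ given the later rules of $\widehat\pi$. Like the original proof, ours uses the telescoping idea of Bagnell *et al.* [2003].

**Theorem 2.** *Under (4),*

$$J(\pi)-J(\widehat\pi)\ \le\ \kappa\,\|r\|\sum_{t=0}^{T-1}(T-t)\,d_t\ \le\ \kappa\,TD\,\|r\|$$

*with $\kappa=2$. If also $\widehat\eta^t\widehat\alpha^t\le\eta^t\widehat\alpha^t$ for all $t$, one may take $\kappa=1$.*

*Proof.* Turn $\widehat\pi$ into $\pi$ one rule at a time, starting at step $0$. By (2), the replacement at step $t$ changes the value by $\eta^t(\alpha^t-\widehat\alpha^t)$. By (4), this is at most

$$(\eta^t-\widehat\eta^t)\alpha^t+(\widehat\eta^t-\eta^t)\widehat\alpha^t.$$

Each entry of $\alpha^t$ or $\widehat\alpha^t$ is a sum of $T-t$ averages of rewards, so the entries lie in an interval of length $(T-t)\|r\|$. The positive and negative parts of $\eta^t-\widehat\eta^t$ both have mass $d_t$. Each of the two terms is therefore at most $(T-t)d_t\|r\|$. Under the extra hypothesis, the second is at most zero. Sum over $t$. $\square$

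### 4.2 The constant

The bound printed by Dibangoye *et al.* [2013] is $TD\|r\|$, which the case $\kappa=1$ recovers. That case applies, for instance, when compression keeps the hidden state fixed and only moves probability between histories from which $\widehat\pi$ continues identically.

Under (4) alone, the factor $2$ is necessary. Take $T\ge3$, one agent, one observation, and actions $1$ and $2$. The initial state pays $0$ and leads to state $s_1$. In state $s_j$, for $j\in\{1,2\}$, action $j$ pays $1$ and leads to an absorbing state paying $1$ per step. The other action pays $0$ and leads to an absorbing state paying $0$.

The policy $\pi$ that always plays $1$ is optimal and earns $T-1$. Obtain $\widehat\eta^1$ from $\eta^1$ by moving half of the mass from $s_1$ to $s_2$, and let $\widehat\eta^t=\eta^t$ for $t\ne1$. Let $\widehat\pi$ play $2$ at step $1$ and play $1$ at all other steps. Then (4) holds with equality, $J(\widehat\pi)=0$, $D=1/2$ and $\|r\|=1$. The regret $T-1$ equals the first bound of Theorem 2 with $\kappa=2$, and it exceeds $TD\|r\|=T/2$.

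The original paper applies its bound to lossless compression, where $D=0$. That application does not depend on the constant.

## 5 Comparison with earlier proofs

Table 1 lists what each route needs once the one-step update of Theorem 1(a) is available.

| Route | Sufficiency and equivalence | PWLC property |
|---|---|---|
| Backups [Dibangoye *et al.*, 2013] | Expansion of Bellman's equation | A further induction, using closure properties of PWLC functions |
| Reduction [Oliehoek and Amato, 2014] | Construction of an equivalent non-observable MDP | The PWLC theorem for POMDPs |
| Policy values [Cunha *et al.*, 2023] | A policy-evaluation lemma and reformulations of the game | Analysis of best-response values |
| This paper | Equation (3) at $(\eta^t,c^t)$ | Equation (3) at $(\eta,0)$ |

Table 1: Ingredients of the proofs.

Our proof never checks that an operation preserves convexity. It also never conditions future returns on a history, so it needs no policy-evaluation lemma: associativity of the product in (3) does that work. Its only inductive steps are the iterations of the two one-line recursions for $y$ and $V$.

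The theorem is elementary, and the saving is correspondingly modest. For part (c) in isolation, the original induction is also short, and some of the longer developments prove more general results. The gain lies in the theorem as a whole, since the computation that proves the equivalence leaves nothing more to prove for convexity.

## 6 Conclusion

Appending the accumulated reward to the occupancy state turns every policy into a product of matrices. Cutting the product at step $t$ leaves the augmented occupancy state on the left and a linear function on the right. Maximizing over the right-hand factors gives both sufficiency and the PWLC property, and exchanging factors one at a time gives the regret bound.

The proof of Theorem 1 uses nothing about the sets $\mathcal A^t$ except that they are finite and nonempty, and that a choice at one step does not restrict the others. It therefore applies unchanged to finite-window policies and to delayed sharing of observations.
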